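# A Short Proof of Asymptotic Optimality for Time-Varying Model Averaging of Network Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the in-sample asymptotic optimality theorem of Li, Sun and Wu (2026) for penalized time-varying model averaging. The weight criterion differs from the loss by an affine function of the weights. This fact and one triangle inequality reduce the theorem to elementary second-moment bounds. The proof covers the full statement and dispenses with one of its assumptions. The same two inequalities yield rate conditions free of the number of candidate models, as well as selection consistency. We also deduce out-of-sample optimality under a further concentration assumption, and show by example that it can fail without one.

## 1 Introduction

The network vector autoregression (VAR) of Zhu et al. (2017) describes a large panel of time series through a few coefficients and an observed adjacency matrix. When several such matrices are plausible and their relevance drifts, it is natural to average competing specifications with weights that depend on time. Li, Sun and Wu (2026), henceforth LSW, do so by penalized time-varying model averaging (PTVMA), building on Sun et al. (2021, 2023). Their main result, Theorem 3.1, says that the estimated weights asymptotically attain the smallest local loss among all convex combinations of misspecified candidates.

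The usual route to such a result compares the criterion with the loss in ratio, uniformly over the weights (e.g., Li, 1987; Hansen, 2007; Wan, Zhang and Zou, 2010). The proof in LSW, the only one we know for their theorem, is of this kind. It expands the criterion around the loss, and then the loss around a pseudo-true loss. Four stochastic remainders and the penalty are shown to be uniformly negligible relative to the pseudo-true loss. One of these remainders requires a bound on the approximation error of the worst combination.

Work on convex aggregation, going back to Juditsky and Nemirovski (2000), bounds the excess loss additively. Bellec (2018, Proposition 7.2) and Peng (2025, Proposition 1) give such bounds for Mallows averaging, and Peng deduces risk optimality from them. Barnhard (2026) treats nonlinear shrinkage rules by splitting the error of the criterion into a common term and a weighted average of candidate-specific terms. These results concern independent observations or a Gaussian vector with a fixed mean, so they do not cover the present model. We borrow from this literature the observation that an affine function on the simplex is controlled by its values at the vertices.

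In this paper, we combine that observation with a one-sided bound on the smallest loss to prove Theorem 3.1 of LSW at full strength. The second expansion, its cross term, the bound on the approximation error and the reduction through uniform ratios are all unnecessary. The true conditional mean cancels at the first step, so LSW's smoothness and approximation assumption is not used either. The probabilistic input consists of Markov's inequality and the orthogonality of martingale differences.

Section 2 sets out the model and the criterion. Section 3 states the main theorem and two supplementary results, on which its proof does not depend. Section 4 concludes, and Appendix A contains the proofs.

## 2 Model and methodology

This section recalls the setting of LSW. The letter $C$ denotes a generic constant and $\|\cdot\|$ the Euclidean norm.

### 2.1 Time-varying multi-layer network VAR

For nodes $1\le i\le N$ and times $1\le s\le T$, let
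$$
y_{i,s}=\mu_{i,s}+\epsilon_{i,s},\qquad \mu_{i,s}=Z_{i,s-1}^\top\theta_s,\qquad \epsilon_{i,s}=\sigma_i(s/T)\,u_{i,s}. \tag{2.1}
$$
The vector $Z_{i,s-1}\in\mathbb R^{\bar\rho}$ collects the average of $y_{j,s-1}$ over the neighbours of $i$ in each network layer, the own lags $y_{i,s-1},\dots,y_{i,s-P}$, and the node covariates $X_i$.

The $u_{i,s}$ are i.i.d. with mean zero and variance one. They are innovations: $(u_{i,s})_{i\le N}$ is independent of the $\sigma$-field $\mathcal F_{s-1}$ generated by the covariates, the initial values and the earlier errors. LSW use this convention in their variance calculations.

### 2.2 Penalized time-varying model averaging

Candidate $m\in\{1,\dots,M\}$ retains $\rho_m\le\bar\rho$ of the predictors. All of $N$, $M$ and $\bar\rho$ may grow with $T$. For a kernel $K$ and a bandwidth $h$, write
$$
K_{s,t}=K\Big(\frac{s-t}{Th}\Big),\qquad n=NTh .
$$
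The local linear estimate $\widehat\theta_t^{(m)}$ is the $a$-component of the minimizer of
$$
\sum_{s,i}K_{s,t}\Big[y_{i,s}-Z_{i,s-1}^\top\Big(a+\frac{s-t}{Th}\,b\Big)\Big]^2
$$
over vectors $a,b\in\mathbb R^{\bar\rho}$ that vanish outside the retained coordinates. We take $Th\ge1$, as is necessary for the minimizer to be unique.

Let $\mathscr W=\{w\in[0,1]^M:\sum_m w^m=1\}$, $\widehat\mu^{(m)}_{i,s}=Z_{i,s-1}^\top\widehat\theta_s^{(m)}$ and $\widehat\mu(w)=\sum_m w^m\widehat\mu^{(m)}$. For arrays indexed by $(i,s)$, define the semi-inner product and seminorm
$$
\langle a,b\rangle_t=\sum_{s=1}^T\sum_{i=1}^N K_{s,t}\,a_{i,s}b_{i,s},\qquad \|a\|_t^2=\langle a,a\rangle_t .
$$
Given $\lambda\ge0$, the weight estimate $\widehat w_t$ is any measurable minimizer over $\mathscr W$ of
$$
\mathsf{PTVMA}_t(w)=\|y-\widehat\mu(w)\|_t^2+\lambda\sum_{m=1}^M w^m\rho_m . \tag{2.2}
$$

## 3 Asymptotic theory

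Section 3.1 concerns the local fit at a given time $t$ and contains the main theorem. Section 3.2 concerns the forecast for time $T+1$.

### 3.1 In-sample asymptotic theory

With the pseudo-true coefficients $\theta^{(m)}_{s,*}$ of Assumption 1 below, put $\mu^{(m)*}_{i,s}=Z_{i,s-1}^\top\theta^{(m)}_{s,*}$ and $\mu^*(w)=\sum_m w^m\mu^{(m)*}$. Define
$$
L_t(w)=\|\mu-\widehat\mu(w)\|_t^2,\qquad L_t^*(w)=\|\mu-\mu^*(w)\|_t^2,\qquad \xi_t=\inf_{w\in\mathscr W}L_t^*(w).
$$

**Assumption 1.** *(i) There are non-random vectors $\theta^{(m)}_{s,*}$ with uniformly bounded entries, and a rate $\zeta$, such that*
$$
\Delta:=\max_{m,s}\big\|\widehat\theta^{(m)}_s-\theta^{(m)}_{s,*}\big\|=O_P(\bar\rho^{1/2}\zeta).
$$

*(ii) The entries of $Z_{i,s}$ have uniformly bounded second moments.*

*(iii) The entries of $\theta_s$ and $\theta^{(m)}_{s,*}$ are Lipschitz in $s/T$ with a common constant, and $\max_{m,s}\|\theta_s-\theta^{(m)}_{s,*}\|=O(\bar\rho^{1/2})$.*

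**Assumption 2.** *(i) $K$ is nonnegative, continuous and symmetric, with support $[-1,1]$.*

*(ii) For some constant $c>0$,*
$$
\bar\rho\zeta(Mn)^{1/2}\ge c,\qquad \bar\rho M\zeta\to0,\qquad \big(\lambda\bar\rho+\bar\rho^2\zeta Mn\big)/\xi_t=o_P(1).
$$

**Remark 3.1.** These are Assumptions 1 and 2 of LSW in the present notation. In particular, the estimation rate in Assumption 1(i) is a hypothesis of their theorem as well.

**Theorem 3.1.** *Under Assumptions 1(i)(ii) and 2, for any given $1\le t\le T$,*
$$
\frac{L_t(\widehat w_t)}{\inf_{w\in\mathscr W}L_t(w)}\xrightarrow{P}1 . \tag{3.1}
$$

**Remark 3.2.** Theorem 3.1 of LSW is this statement with the further requirements that Assumption 1(iii) holds and that $t$ is an interior point. The moment bounds (A.2) in our proof have counterparts in theirs. The saving comes from the two inequalities (A.1), which replace the remainder of their argument.

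If Assumption 1(iii) is restored, a summation by parts removes $M$ from the rate conditions. Put
$$
r=\bar\rho\,\big(\lambda+n^{1/2}+\zeta n+\bar\rho\zeta^2n\big).
$$
Let $\mathscr D$ be the set of correctly specified candidates, for which $\mu^{(m)*}=\mu$. Let $\widetilde\xi_t$ be the infimum of $L_t^*$ over the weights in $\mathscr W$ that vanish on $\mathscr D$.

**Theorem 3.2.** *Under Assumptions 1 and 2(i), the following hold for any given $1\le t\le T$.*

*(a) $L_t(\widehat w_t)-\inf_{w\in\mathscr W}L_t(w)=O_P(r)$, and (3.1) holds if $r/\xi_t=o_P(1)$.*

*(b) If $\mathscr D\ne\emptyset$ and $r/\widetilde\xi_t=o_P(1)$, then $\sum_{m\in\mathscr D}\widehat w_t^m\xrightarrow{P}1$.*

**Remark 3.3.** The number of candidates now affects $r$ only through the uniform rate $\zeta$. Part (b) contains Theorem 3.3 of LSW, whose hypotheses include $\bar\rho M\zeta\to0$ and $[\bar\rho(\lambda+\zeta Mn)+\bar\rho^2n^{1/2}]/\widetilde\xi_t=o_P(1)$. Their concentration condition, Assumption 3(ii), is not needed for it.

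### 3.2 Out-of-sample asymptotic theory

Let $Y_{T+1}$ be the response vector given by (2.1) at $s=T+1$. Let $\widehat Y^{(m)}$ and $Y^{(m)*}$ have entries $Z_{i,T}^\top\widehat\theta_T^{(m)}$ and $Z_{i,T}^\top\theta^{(m)}_{T,*}$, with weighted averages $\widehat Y(w)$ and $Y^*(w)$. The prediction risk of LSW is the non-random function
$$
R(w)=\mathsf E\|Y_{T+1}-\widehat Y(w)\|^2-\frac1{Th}\sum_{s,i}K_{s,T}\,\sigma_i^2(s/T).
$$
Define $R^*(w)$ likewise with $Y^*(w)$ in place of $\widehat Y(w)$, and put $\xi^*=\inf_{w\in\mathscr W}R^*(w)$. Write
$$
A=\max_m\|\widehat Y^{(m)}-Y^{(m)*}\|,\qquad \bar V=\max_m\|Y_{T+1}-Y^{(m)*}\|,
$$
$$
\widehat\Sigma=\frac1{Th}\sum_{s,i}K_{s,T}Z_{i,s-1}Z_{i,s-1}^\top,\qquad \Sigma=\sum_i\mathsf E\big[Z_{i,T}Z_{i,T}^\top\big].
$$

**Assumption 3.** *(i) The functions $\sigma_i$ are uniformly bounded.*

*(ii) $0<\xi^*\le CN$, and $(A^2+A\bar V)/\xi^*$ is bounded in $L^p$ for some $p>1$.*

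*(iii) $\bar\rho\,[N(\zeta+h)+\lambda/(Th)]=o(\xi^*)$.*

*(iv) $\|\mathsf E\widehat\Sigma-\Sigma\|_{\rm op}=O(Nh)$.*

**Assumption 4.** *$\|\widehat\Sigma-\mathsf E\widehat\Sigma\|_{\rm op}=O_P(\bar\rho Nn^{-1/2})$, $\ \bar\rho^2Nn^{-1/2}=o(\xi^*)$, and $\|\theta_{T+1}-\theta_T\|\le C\bar\rho^{1/2}/T$.*

**Remark 3.4.** Assumption 3 follows from Assumption 4 of LSW. Our Assumption 4 is not listed in their out-of-sample Theorem 3.4, but its proof uses all three parts. That proof invokes their Assumption 3(ii), treats a term of order $\bar\rho^2Nn^{-1/2}/\xi^*$ as negligible, and replaces $\theta_{T+1}$ by $\theta_T$.

**Theorem 3.3.** *Under Assumptions 1, 2(i), 3 and 4,*
$$
\frac{R(\widehat w_T)}{\inf_{w\in\mathscr W}R(w)}\xrightarrow{P}1 .
$$

**Remark 3.5.** Assumption 4 cannot simply be omitted if the covariates may be random, as they are in the simulations of LSW. Take two linked nodes with $X_1=(U,0)^\top$ and $X_2=(0,3-U)^\top$, where $U$ is uniform on $\{1,2\}$. Let $y_{i,s}=x_{i,1}+x_{i,2}+\epsilon_{i,s}$ with standard normal errors, and let candidate $m\in\{1,2\}$ use $x_{i,m}$ alone. Set $\lambda=0$, $h=T^{-1/3}$ and $K(u)=2(1-|u|)_+$.

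The process is stationary and $(Th)^{-1}\sum_sK_{s,T}=1+O(h)$. Given $U$, each fitted coefficient is Gaussian with mean one and variance $O(1/(Th))$. Uniformly over $w=(v,1-v)$,
$$
R(w),\,R^*(w)\to\tfrac52\big[(1-v)^2+v^2\big],\qquad \frac{\mathsf{PTVMA}_T(w)}{Th}\xrightarrow{P}2+U^2(1-v)^2+(3-U)^2v^2 .
$$
Hence $\xi^*\to5/4$, and the hypotheses listed in Theorem 3.4 of LSW hold with $\zeta=(\log T/(Th))^{1/2}$. However, $\widehat w_T^1\xrightarrow{P}U^2/5\in\{1/5,4/5\}$, so the risk ratio tends to $34/25$.

## 4 Conclusion

The in-sample optimality of PTVMA depends on two scalars. One is the largest penalized inner product between the noise and a fitted candidate, and the other is the largest estimation error of a candidate. Once both are small relative to $\xi_t$, the theorem follows with no further information about the true mean. The same scalars govern selection consistency, and concentration of the local design carries the result over to forecasting. We have not revisited the other results of LSW, such as the convergence rates of the weights and the conformal prediction intervals.

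## Appendix A: Proofs of theorems

**Proof of Theorem 3.1.** Put
$$
b_m=\lambda\rho_m-2\langle\epsilon,\widehat\mu^{(m)}\rangle_t,\qquad B=\max_m|b_m|,\qquad D=\max_m\|\widehat\mu^{(m)}-\mu^{(m)*}\|_t .
$$
Since $y=\mu+\epsilon$,
$$
\mathsf{PTVMA}_t(w)=L_t(w)+\sum_mw^mb_m+\langle\epsilon,\epsilon+2\mu\rangle_t ,
$$
and the last term is free of $w$. Let $\ell=\inf_{\mathscr W}L_t$. The minimality of $\widehat w_t$ and the triangle inequality give, respectively,
$$
L_t(\widehat w_t)\le\ell+2B,\qquad L_t^*(w)\le2L_t(w)+2D^2\quad(w\in\mathscr W). \tag{A.1}
$$
The second inequality implies $2\ell\ge\xi_t-2D^2$. So whenever $\xi_t>2D^2$, the ratio in (3.1) lies between $1$ and $1+4B/(\xi_t-2D^2)$. It remains to show that $(B+D^2)/\xi_t=o_P(1)$.

The weights $K_{s,t}$ are bounded and are nonzero for at most $3n$ pairs $(i,s)$. By Assumption 1(i)(ii), $\mathsf E\|Z_{i,s-1}\|^2\le C\bar\rho$ and $\mathsf E(\mu^{(m)*}_{i,s})^2\le C\bar\rho^2$. Also $\mathsf E\epsilon_{i,s}^2\le\mathsf Ey_{i,s}^2\le C$, as $y_{i,s}$ is an entry of $Z_{i,s}$. Therefore
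$$
\mathsf E\|\epsilon\|_t^2\le Cn,\qquad \mathsf E\sum_{s,i}K_{s,t}\|Z_{i,s-1}\|^2\le C\bar\rho n,\qquad \mathsf E\sum_m\langle\epsilon,\mu^{(m)*}\rangle_t^2\le C\bar\rho^2Mn . \tag{A.2}
$$
The third bound holds because $\mu^{(m)*}_{i,s}$ is $\mathcal F_{s-1}$-measurable, so for each $m$ the products $\epsilon_{i,s}\mu^{(m)*}_{i,s}$ are orthogonal with second moments at most $C\bar\rho^2$. By the Cauchy–Schwarz and Markov inequalities,
$$
\begin{aligned}
D^2&\le\Delta^2\sum_{s,i}K_{s,t}\|Z_{i,s-1}\|^2=O_P(\bar\rho^2\zeta^2n),\\
B&\le\lambda\bar\rho+2\|\epsilon\|_tD+2\max_m|\langle\epsilon,\mu^{(m)*}\rangle_t|
=\lambda\bar\rho+O_P(\bar\rho\zeta n)+O_P\big(\bar\rho(Mn)^{1/2}\big).
\end{aligned} \tag{A.3}
$$
Since $\zeta\to0$ and $\bar\rho\zeta(Mn)^{1/2}\ge c$, each of the three stochastic terms is $O_P(\bar\rho^2\zeta Mn)$. The last condition in Assumption 2(ii) now gives $(B+D^2)/\xi_t=o_P(1)$. ∎

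**Proof of Theorem 3.2.** Let $S_k=\sum_{s=k}^T\sum_iK_{s,t}\epsilon_{i,s}Z_{i,s-1}$. Orthogonality gives $\mathsf E\|S_k\|^2\le C\bar\rho n$. By summation by parts and Assumption 1(i)(iii),
$$
|\langle\epsilon,\mu^{(m)*}\rangle_t|
=\Big|S_1^\top\theta^{(m)}_{1,*}+\sum_{k=2}^TS_k^\top\big(\theta^{(m)}_{k,*}-\theta^{(m)}_{k-1,*}\big)\Big|
\le C\bar\rho^{1/2}\Big(\|S_1\|+\frac1T\sum_{k=2}^T\|S_k\|\Big).
$$
The right side does not depend on $m$ and has mean $O(\bar\rho n^{1/2})$. Using it in (A.3) yields $B+D^2=O_P(r)$, and (a) follows from (A.1) as before.

For (b), a correctly specified candidate has loss at most $D^2$, so $\ell\le D^2$. Then (A.1) gives $L_t^*(\widehat w_t)\le4(B+D^2)$. Let $\pi=\sum_{m\notin\mathscr D}\widehat w_t^m$. If $\pi>0$, we rescale the weights outside $\mathscr D$ to sum to one, as LSW do, and obtain
$$
L_t^*(\widehat w_t)=\Big\|\sum_{m\notin\mathscr D}\widehat w_t^m\big(\mu-\mu^{(m)*}\big)\Big\|_t^2\ge\pi^2\widetilde\xi_t .
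$$
Hence $\pi^2\le4(B+D^2)/\widetilde\xi_t=o_P(1)$. ∎

**Proof of Theorem 3.3.** Put $\eta=\bar\rho(\zeta+h)+\bar\rho^2n^{-1/2}$. Assumptions 3 and 4 give $\eta N=o(\xi^*)$, hence $\eta\to0$, and also $r/(Th)=o(\xi^*)$. Define
$$
\delta(w)=\theta_{T+1}-\sum_mw^m\theta^{(m)}_{T,*},\qquad q(w)=\delta(w)^\top\Sigma\,\delta(w).
$$
Then $\|\delta(w)\|^2\le C\bar\rho$. By the innovation property, $R^*(w)=q(w)+c_T$, where $c_T$ is free of $w$ and $|c_T|\le CN$.

We first show that $R^*(\widehat w_T)/\xi^*\xrightarrow{P}1$. Write $\mu-\widehat\mu(w)=a+e$ with $a_{i,s}=Z_{i,s-1}^\top\delta(w)$. When $K_{s,T}>0$, the Lipschitz conditions give $|e_{i,s}|\le\|Z_{i,s-1}\|(\Delta+C\bar\rho^{1/2}h)$. So, uniformly in $w$,
$$
\frac{\|e\|_T^2}{Th}=O_P(\eta^2N),\qquad \frac{\|a\|_T^2}{Th}=\delta(w)^\top\widehat\Sigma\,\delta(w)=q(w)+O_P(\eta N),
$$
by (A.2) and by Assumptions 3(iv) and 4, respectively. Since $2|\langle a,e\rangle_T|\le\eta\|a\|_T^2+\eta^{-1}\|e\|_T^2$, there is a random variable $\kappa=O_P(\eta)$ such that
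$$
\Big|\frac{L_T(w)}{Th}-q(w)\Big|\le\kappa\,\big(N+q(w)\big)\qquad(w\in\mathscr W). \tag{A.4}
$$
Let $w^\circ$ minimize $q$, so that $q(w^\circ)=\xi^*-c_T\le CN$. Applying (A.4) at $\widehat w_T$ and $w^\circ$, together with Theorem 3.2(a) at $t=T$, we get
$$
(1-\kappa)\big[q(\widehat w_T)-q(w^\circ)\big]\le2\kappa\big(N+q(w^\circ)\big)+O_P\big(r/(Th)\big)=o_P(\xi^*).
$$
The bracket equals $R^*(\widehat w_T)-\xi^*\ge0$, which proves the claim.

It now suffices to show that $\sup_{w\in\mathscr W}|R(w)/R^*(w)-1|\to0$. Like LSW, we use uniform integrability. Take any non-random sequence of weights $w$ and put $V=\|Y_{T+1}-Y^*(w)\|\le\bar V$. Then
$$
\Big|\frac{R(w)}{R^*(w)}-1\Big|\le\mathsf E\Big[\frac{A^2+2AV}{R^*(w)}\Big]. \tag{A.5}
$$
By Assumption 1(i)(ii), $A=O_P(\bar\rho\zeta N^{1/2})=o_P(\xi^*N^{-1/2})$. Since $\mathsf EV^2\le R^*(w)+CN$ and $\xi^*\le\min\{R^*(w),CN\}$, we have $V/R^*(w)=O_P(N^{1/2}/\xi^*)$. The integrand in (A.5) therefore tends to zero in probability. It is uniformly integrable by Assumption 3(ii), so its mean tends to zero. As the sequence of weights was arbitrary, the convergence is uniform. ∎
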